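# A Short Proof of Spectral Separation for the Distance Matrix

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Counting Paths
3. The Spectrum of the Distance Matrix

## 1 Introduction

Spectral clustering looks for the communities of a network in the leading eigenvectors of an associated matrix. On a sparse random graph the adjacency matrix is a poor choice, because its leading eigenvectors concentrate near vertices of high degree. Massoulié [7] overcame this by counting long self-avoiding paths, and asked whether it would be enough to record which pairs of vertices are at distance $l$. The main theorem of Boix [2, Theorem 15] says that it is. We prove that theorem from scratch, using one counting lemma and elementary linear algebra.

### 1.1 The Stochastic Block Model (SSBM)

**Definition 1** (Stochastic Block Model)**.** *In $\mathsf{SSBM}(n,a/n,b/n)$, the vertices $1,\dots,n$ receive independent uniform labels $X_i\in\{-1,+1\}$. Given the labels, the edges of the graph $G$ are independent. They appear with probability $a/n$ between equal labels and $b/n$ between unequal labels.*

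Throughout, $a,b\ge 0$ are constants, $\alpha:=(a+b)/2$ and $\beta:=(a-b)/2$. We assume $\alpha>1$ and the Kesten-Stigum condition $\beta^2>\alpha$. We take an integer $l\sim c\log n$, where $c$ is a constant with

$$0<c\log\alpha<1/2 .$$

Thus $\alpha^{2l}\le n^{1-\delta}$ for some $\delta>0$ and all large $n$.

The norm $\|\cdot\|$ is the operator norm. We write $\tilde O(f)$ for a number or matrix of norm at most $f\cdot(\log n)^{O(1)}$, uniformly in the path lengths involved. Two vectors are *asymptotically parallel* if the angle between the lines they span tends to zero.

### 1.2 The Distance Matrix

**Definition 2** (Path and distance matrices)**.** *The entry $B^{(t)}_{ij}$ is the number of self-avoiding paths of length $t$ from $i$ to $j$ in $G$. The entry $C^{(t)}_{ij}$ is $1$ if $d_G(i,j)=t$, and $0$ otherwise.*

Theorem 15 of [2] assumes $c\log\alpha<1/4$. It states that, with high probability, the first two eigenvalues of $C^{(l)}$ have sizes $\Theta(\alpha^l)$ and $\Omega(|\beta|^l)$ up to logarithmic factors, their eigenvectors are asymptotically parallel to $B^{(l)}\vec 1$ and $B^{(l)}X$, and all other eigenvalues are $O(n^\epsilon\alpha^{l/2})$ for every $\epsilon>0$.

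Our version is Theorem 9. It allows $c\log\alpha<1/2$, identifies the leading constants of both eigenvalues, and replaces $n^\epsilon$ by a power of $\log n$. It also corrects the eigenvector statement in a degenerate case with $ab=0$.

### 1.3 Earlier Proofs

The proof in [2] bounds $\|B^{(l)}-C^{(l)}\|$ and then quotes the corresponding theorem for $B^{(l)}$ from [7], where most of the work lies. Abbe, Boix, Ralli and Sandon [1] also build on the results of [7], and state a polylogarithmic bound. Stephan and Massoulié [9] treat more general block models for $c\log\alpha<1/12$, using the local analysis of [3].

The argument in [7] starts with an expansion of $B^{(l)}$ and two high-moment trace estimates. It continues with a study of neighborhoods, which requires:

1. Chernoff bounds on the growth of every neighborhood;
2. approximate independence of distinct neighborhoods;
3. control of the neighborhoods that contain cycles;
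4. a coupling with a Poisson branching process;
5. martingale convergence for that process, and a law of large numbers to return to the graph.

We keep the expansion and the first trace estimate of [7], and the idea from [2] of comparing $C^{(l)}$ with $B^{(l)}$. We use none of the five steps above. Instead, we write down the approximate eigenvectors as an explicit series, and obtain a rank-two approximation of $B^{(l)}$ by substituting the expansion into itself. Every estimate needed for this, and for the comparison with $C^{(l)}$, follows from the same counting lemma.

The ingredients have precedents. Encoding walks along a spanning tree goes back to Füredi and Komlós [5] and is used in [7]. Second moments of sums over self-avoiding paths are central to [6] and [8]. Our series is a self-avoiding analogue of the Neumann series for an outlying eigenvector, used for example in [4]. A low-rank approximation of $B^{(l)}$ is derived from the local analysis in [9].

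### 1.4 Overview of Paper

In Section 2, we prove the counting lemma and deduce all the probabilistic estimates from it.

In Section 3, we prove the theorem by linear algebra, and note its consequences for weak recovery and graph powering. No result from the papers cited above is assumed.

## 2 Counting Paths

From now on, a *path* is a sequence of at most $l+1$ distinct vertices of $[n]$. It may have length zero, and it need not lie in $G$. For a connected graph $H$ with $v(H)$ vertices and $e(H)$ edges, the *excess* is $g(H):=e(H)-v(H)+1$. We assume that $n$ is large, and put

$$L:=(\log n)^2,\qquad h:=2\lceil \log n/\log\log n\rceil .$$

Then $(2n)^{1/h}\le\log n$ and $2^{h}=n^{o(1)}$. Moreover, any $2h$ paths cover at most $L$ vertices.

### 2.1 Proof: Unions of Paths

**Lemma 3.** *Let $1\le k\le 2h$ and $m\ge0$. Let $\mathcal F$ be a set of $k$-tuples of paths. Suppose that the union $H$ of each tuple is connected and satisfies $e(H)\le m+2l\,g(H)$. Then*

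$$\sum_{\mathcal F}\mathbb P[H\subseteq G]\le 2nL^{4k}\alpha^m .$$

*Proof.* Consider a tuple whose union $H$ has $v$ vertices and excess $g$, and choose a spanning tree $T$ of $H$. Given the labels, each of the $g$ edges outside $T$ has probability at most $2\alpha/n$. Averaging over the labels one leaf at a time, each edge of $T$ contributes $\alpha/n$. Hence

$$\mathbb P[H\subseteq G]\le 2^g(\alpha/n)^{e(H)}\le n^{1-v}\alpha^m\,(2\alpha^{2l}/n)^g. \tag{1}$$

We now count the tuples of excess $g$. List the first and last vertices of the $k$ paths, followed by the two ends of each edge outside $T$. Call this list $z_1,\dots,z_{2k+2g}$. It contains every leaf of $T$, because a vertex that is not an end of a path has degree at least $2$ in $H$.

We can therefore grow $T$ from $z_1$ by adding, for $j=2,3,\dots$, the possibly empty branch leading from the current tree to $z_j$. Number the vertices in order of appearance. For each branch, record its length and the number of the vertex where it is attached. There are at most $L^{4k+4g}$ possible records.

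A record determines $v$. Together with the names of the vertices, for which there are at most $n^v$ choices, it determines $T$ and the list. These in turn determine $H$ and the ends of every path.

Finally, a path in $H$ with given ends is determined by which edges outside $T$ it uses. Indeed, if two such paths use the same ones, their symmetric difference is a subgraph of $T$ with all degrees even, and so has no edges. This leaves at most $2^{kg}$ choices for the tuple.

The factor $n^v$ cancels against (1), so the sum is at most

$$nL^{4k}\alpha^m\sum_{g\ge0}\left(\frac{2^{k+1}L^4\alpha^{2l}}{n}\right)^{g}.$$

The ratio of this geometric series is at most $n^{-\delta+o(1)}\le 1/2$. □

### 2.2 Proof: Moment Estimates

Let $A$ be the adjacency matrix of $G$, and set

$$U:=\frac1{\sqrt n}\begin{pmatrix}\vec 1& X\end{pmatrix},\qquad D:=\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix},\qquad P:=UDU^T,\qquad W:=A-P.$$

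Thus $\|U\|\le\sqrt2$. For $u\ne v$, the entry $P_{uv}=(\alpha+\beta X_uX_v)/n$ is the conditional probability of the edge $uv$. For a path $\gamma$, write $A_\gamma$ and $W_\gamma$ for the products of the entries of $A$ and $W$ along its edges.

**Definition 4** ([7], Centered path matrix)**.** *Let $\Delta^{(t)}_{ij}:=\sum_\gamma W_\gamma$, summed over the paths of length $t$ from $i$ to $j$. In particular, $\Delta^{(t)}$ is symmetric and $\Delta^{(0)}=I$.*

For a path $\gamma$ with edges $f_1,\dots,f_t$, telescoping gives

$$A_\gamma=W_\gamma+\sum_{r=0}^{t-1}W_{f_1}\cdots W_{f_r}\,P_{f_{r+1}}\,A_{f_{r+2}}\cdots A_{f_t}.$$

Summing over $\gamma$, we obtain Massoulié's expansion

$$B^{(t)}=\Delta^{(t)}+\sum_{r+s=t-1}\Delta^{(r)}PB^{(s)}-\Gamma^{(t)}. \tag{2}$$

The matrix $\Gamma^{(t)}$ removes the concatenations that are not self-avoiding. Explicitly, $\Gamma^{(t)}_{ij}=\sum W_\gamma P_{uv}A_{\gamma'}$. This sum runs over all $u,v$ and all paths $\gamma$ from $i$ to $u$ and $\gamma'$ from $v$ to $j$ that have total length $t-1$ and share a vertex.

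**Lemma 5.** *With high probability, the following hold for all $0\le r,s,t\le l$:*

(i) $\Delta^{(t)}=\tilde O(\alpha^{t/2})$.

(ii) $\Gamma^{(t)}=\tilde O(\alpha^t/\sqrt n)$.

(iii) $U^TB^{(t)}U=D^t+\tilde O(\alpha^t/\sqrt n)$.

(iv) $U^T\Delta^{(r)}\Delta^{(s)}U=1(r=s)\,\alpha^rI+\tilde O(\alpha^{(r+s)/2}/\sqrt n)$.

*Proof.* If $\mathbb E|Z|^k\le z^k$ for some $k\ge2$, then $\mathbb P[|Z|>Lz]\le(\log n)^{-4}$. There are only $O(\log^2n)$ quantities to control, so it suffices to bound one such moment of each.

For an edge $f$ and integers $p,q\ge0$ that are not both zero, we have $|\mathbb E[W_f^pA_f^q\mid X]|\le P_f$. This expectation is zero when $(p,q)=(1,0)$. Now let $F$ be a product of labels and of factors $W_\gamma$ or $A_\gamma$, and let $H$ be the union of the paths involved. By conditional independence of the edges,

$$|\mathbb EF|\le\mathbb P[H\subseteq G]. \tag{3}$$

If there are no factors $A_\gamma$, then $\mathbb EF=0$ unless every edge of $H$ is covered at least twice. Each item follows by combining these facts with Lemma 3.

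(i) Expand $\operatorname{tr}(\Delta^{(t)})^h$ as a sum over $h$-tuples of paths joined end to end. The union is connected, and a term with nonzero mean has $e(H)\le ht/2$. Since $h$ is even,

$$\mathbb E\|\Delta^{(t)}\|^h\le\mathbb E\operatorname{tr}(\Delta^{(t)})^h\le 2nL^{4h}\alpha^{ht/2}\le (L^5\alpha^{t/2})^h .$$

(ii) Expand $\sum_{i,j}(\Gamma^{(t)}_{ij})^2$ as a sum over $4$-tuples of paths. The union is connected and has at most $2t$ edges. Each term also has two entries of $P$, which are functions of $X$ bounded by $2\alpha/n$. Since the Frobenius norm bounds the operator norm,

$$\mathbb E\|\Gamma^{(t)}\|^2\le(2\alpha/n)^2\cdot 2nL^{16}\alpha^{2t}=\tilde O(\alpha^{2t}/n).$$

(iii) Let $x,y\in\{\vec 1,X\}$ be the vectors indexing the row and column of an entry. The entry is $n^{-1}\sum_\gamma F_\gamma$, where $F_\gamma=x_iA_\gamma y_j$ for a length-$t$ path $\gamma$ from $i$ to $j$.

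Let $\mu$ be $\alpha$ for the column $y=\vec 1$, and $\beta$ for the column $y=X$. Then $\mathbb E[P_{uv}y_v\mid X_u]=(\mu/n)y_u$ for $u\neq v$, and so $\mathbb EF_\gamma=(\mu/n)^t\,\mathbb E[x_iy_i]$. There are $(1-O(l^2/n))n^{t+1}$ paths of length $t$. Hence the mean of the matrix is $D^t+\tilde O(\alpha^t/n)$.

Terms on disjoint vertex sets are independent. All terms have the same mean, so $\operatorname{Cov}(F_\gamma,F_{\gamma'})\le\mathbb E[F_\gamma F_{\gamma'}]$. Applying Lemma 3 to the intersecting pairs, the variance of the entry is at most $n^{-2}\cdot2nL^8\alpha^{2t}$.

(iv) An entry is now $n^{-1}\sum x_jy_{j'}W_\gamma W_{\gamma'}$. Here $\gamma,\gamma'$ have lengths $r,s$, start at a common vertex, and end at $j,j'$.

A term has mean zero unless the two paths have the same edges, which forces $\gamma=\gamma'$. In that case its mean is

$$\mathbb E\Big[x_jy_j\prod_{f\in\gamma}P_f(1-P_f)\Big].$$

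For an off-diagonal entry this is zero, by the symmetry $X\mapsto-X$. For a diagonal entry it is $(1-O(l/n))(\alpha/n)^r$. Hence the mean of the matrix is $1(r=s)\big(\alpha^rI+\tilde O(\alpha^r/n)\big)$.

Again, terms on disjoint vertex sets are independent. All means are nonnegative, so the covariance of two intersecting terms is at most the mean of their product. That product involves four paths with connected union, and has mean zero unless $e(H)\le r+s$. So the variance of the entry is at most $n^{-2}\cdot2nL^{16}\alpha^{r+s}$. □

### 2.3 Proof: From Paths to Distances

**Lemma 6.** *With high probability, $B^{(t)}-C^{(t)}=\tilde O(\alpha^{t/2})$ for all $0\le t\le l$.*

*Proof.* A *link* from $i$ to $j$ is an ordered pair of distinct paths from $i$ to $j$, each of length at most $t$. A *chain* is a sequence of $h$ links, each starting where the previous one ends.

The symmetric matrix $M:=B^{(t)}-C^{(t)}$ has nonnegative entries. If $M_{ij}>0$, then $G$ contains either two length-$t$ paths from $i$ to $j$, or one such path and a shorter one. In both cases, every path counted by $B^{(t)}_{ij}$ is the first member of a link in $G$. So $M_{ij}$ is at most the number of links from $i$ to $j$ in $G$, and $\operatorname{tr}M^h$ is at most the number of chains in $G$. We use the following claim, which is proved below.

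**Claim 7.** *The union $H$ of a chain satisfies $e(H)\le ht/2+2t\,g(H)$.*

A chain is a $2h$-tuple of paths with connected union. Therefore Lemma 3 gives

$$\mathbb E\|M\|^h\le\mathbb E\operatorname{tr}M^h\le 2nL^{8h}\alpha^{ht/2}\le(L^9\alpha^{t/2})^h .$$

Markov's inequality and a union bound over $t$ finish the proof. □

*Proof (of Claim 7).* Let $H_0$ be the starting vertex, and let $H_j$ be the union of the first $j$ links. The excess $g(H_j)$ is nondecreasing. Call step $j$ *cyclic* if it increases the excess, and *plain* otherwise. There are at most $g(H)$ cyclic steps, and each adds at most $2t$ edges. The first step is cyclic, since a link contains a cycle.

Suppose step $j$ is plain. Then contracting $H_{j-1}$ to a point turns $H_j$ into a tree. So a path of link $j$ that takes a new edge never returns to $H_{j-1}$, and its new edges are determined by its last vertex. The link thus consists of two distinct paths in $H_{j-1}$ with the same ends, followed by a common tail $R_j$ of length $|R_j|\le t$. The step adds only this dangling tail, which may be empty.

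Suppose step $j+1$ is also plain. Then link $j+1$ begins with two distinct paths in $H_j$ from the tip of $R_j$ to a common vertex. That vertex is not on $R_j$, since only one path joins the tip to each vertex of $R_j$. So both paths traverse all of $R_j$ before reaching $R_{j+1}$, which gives

$$|R_j|+|R_{j+1}|\le t.$$

Hence a cyclic step and the run of $p\ge0$ plain steps after it add at most $2t+\lceil p/2\rceil t\le 2t+(p+1)t/2$ edges. Summing over the cyclic steps proves the claim. □

## 3 The Spectrum of the Distance Matrix

We now work on the event that the conclusions of Lemmas 5 and 6 hold. The rest of the proof is deterministic.

### 3.1 Proof: A Rank-Two Approximation

Our approximate eigenvectors are the two columns of

$$Y:=\sum_{r=0}^{l-1}\Delta^{(r)}UD^{-r}.$$

The Kesten-Stigum condition says exactly that $\|D^{-1}\|<\alpha^{-1/2}$. In particular, the diagonal matrix

$$S:=\sum_{r=0}^{l-1}\alpha^rD^{-2r}$$

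has diagonal entries between $1$ and a constant.

**Lemma 8.** *We have $Y^TY=S+\tilde O(n^{-1/2})$. Moreover, for all $0\le t\le l$,*

$$B^{(t)}U=YD^t+\tilde O(\alpha^{t/2})\qquad\text{and}\qquad C^{(t)}=YD^tY^T+\tilde O(\alpha^{t/2}).$$

*Proof.* The first statement follows by expanding $Y^TY$ and applying Lemma 5(iv). It implies $\|Y\|=O(1)$.

For $t\le r<l$, Lemma 5(i) gives $\Delta^{(r)}UD^{t-r}=\tilde O(\alpha^{r/2}\alpha^{(t-r)/2})=\tilde O(\alpha^{t/2})$. Therefore

$$\sum_{r<t}\Delta^{(r)}UD^{t-r}=YD^t+\tilde O(\alpha^{t/2}). \tag{4}$$

Recall that $\alpha^t\le\sqrt n$. By Lemma 5(i) and (ii), the expansion (2) becomes

$$B^{(t)}=\sum_{r+s=t-1}\Delta^{(r)}UD\,(B^{(s)}U)^T+\tilde O(\alpha^{t/2}). \tag{5}$$

Multiply (5) on the right by $U$. Lemma 5(iii) gives $(B^{(s)}U)^TU=D^s+\tilde O(1)$, so the resulting sum is the left side of (4) up to $\tilde O(\alpha^{t/2})$. This proves the formula for $B^{(t)}U$.

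Now substitute that formula for each $B^{(s)}U$ in (5). Each of the at most $l$ errors is $\tilde O(\alpha^{r/2}\alpha^{s/2})$. Using (4) again,

$$B^{(t)}=\Big(\sum_{r<t}\Delta^{(r)}UD^{t-r}\Big)Y^T+\tilde O(\alpha^{t/2})=YD^tY^T+\tilde O(\alpha^{t/2}).$$

Lemma 6 lets us replace $B^{(t)}$ by $C^{(t)}$. □

### 3.2 Proof: Eigenvalues and Eigenvectors

Let $\lambda_1$ be the largest eigenvalue of $C^{(l)}$, and let $\lambda_2,\dots,\lambda_n$ be the others in decreasing order of absolute value. Let $\phi_1,\dots,\phi_n$ be corresponding orthonormal eigenvectors.

**Theorem 9.** *Let $G\sim\mathsf{SSBM}(n,a/n,b/n)$ with $a,b\ge0$, $\alpha>1$ and $\beta^2>\alpha$. Let $l\sim c\log n$ with $0<c\log\alpha<1/2$. Then with high probability:*

1. *$\lambda_1=\dfrac{\alpha}{\alpha-1}\,\alpha^l+\tilde O(\alpha^{l/2})$, and $\phi_1$ is asymptotically parallel to $B^{(l)}\vec 1$.*
2. *$\lambda_2=\dfrac{\beta^2}{\beta^2-\alpha}\,\beta^l+\tilde O(\alpha^{l/2})$, and $\phi_2$ is asymptotically parallel to $B^{(l)}X$.*
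3. *Every other eigenvalue is $\tilde O(\alpha^{l/2})$.*

*In the degenerate case $\beta^l=\alpha^l$, the eigenvalue statements are unchanged, and the eigenvector statements are replaced by the following: $\phi_1$ and $\phi_2$ lie within $o(1)$ of the span of $B^{(l)}\vec 1$ and $B^{(l)}X$.*

*Proof.* Apply Gram-Schmidt to the columns of $Y$, obtaining a matrix $Q$ with orthonormal columns $q_1,q_2$. By Lemma 8, $Y=QS^{1/2}+\tilde O(n^{-1/2})$. Since $\alpha^t\le\sqrt n$, it follows that

$$C^{(t)}=QSD^tQ^T+\tilde O(\alpha^{t/2})\qquad(0\le t\le l). \tag{6}$$

Write $\mu_1=\alpha$, $\mu_2=\beta$ and $\theta_i:=\mu_i^l/(1-\alpha/\mu_i^2)$. The $\theta_i$ are the main terms in the theorem. Summing the geometric series in $S$ gives

$$S_{ii}\mu_i^l=\theta_i+O\big((\alpha/|\mu_i|)^l\big)=\theta_i+O(\alpha^{l/2}).$$

So the rank-two matrix $N:=\theta_1q_1q_1^T+\theta_2q_2q_2^T$ satisfies

$$\eta:=\|C^{(l)}-N\|=\tilde O(\alpha^{l/2})=o(|\beta|^l).$$

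By Weyl's inequality, the eigenvalues of $C^{(l)}$ and $N$, each listed in increasing order, differ by at most $\eta$. This proves all three eigenvalue statements.

For $i=1,2$, we now have $\|(N-\theta_iI)\phi_i\|\le2\eta$. Every eigenvalue of $N$ that is not equal to $\theta_i$ differs from it by $\Omega(|\beta|^l)$. Hence $\phi_i$ is within $o(1)$ of the $\theta_i$-eigenspace of $N$. That space is the line through $q_i$ if $\beta^l\ne\alpha^l$, and the span of $q_1,q_2$ otherwise.

Finally, Lemma 8 gives

$$B^{(l)}UD^{-l}=Y+o(1)=QS^{1/2}+o(1).$$

So $B^{(l)}\vec 1$ and $B^{(l)}X$ are asymptotically parallel to $q_1$ and $q_2$, respectively. □

The degenerate case means that $b=0$, or that $a=0$ and $l$ is even. It is not singled out in [2], but the exception is necessary. In this case $B^{(l)}$ and $C^{(l)}$ have no nonzero entries between the communities, so $C^{(l)}$ has an eigenbasis in which each vector is supported on one community. Such a vector makes equal angles with the lines through $B^{(l)}\vec 1$ and $B^{(l)}X$. These lines are asymptotically orthogonal, so it is asymptotically parallel to neither.

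**Weak Recovery.** Suppose $a,b>0$, and put $\kappa:=\sqrt{1-\alpha/\beta^2}$. Lemma 5(iv) with $r=0$ gives $U^TY=I+o(1)$. Since $S_{22}\to\kappa^{-2}$, the vector $y:=\sqrt n\,\phi_2$ satisfies $|\langle y,X\rangle|/n=\kappa+o(1)$.

We round $y$ as in [9]. First set to zero the entries with $|y_i|>2/\kappa$. This changes $\langle y,X\rangle/n$ by at most $\kappa/2$, because $\|y\|^2=n$. Then draw independent signs $\hat X_i$ with means $\kappa y_i/2$. By Chebyshev's inequality, with high probability $\hat X$ or $-\hat X$ agrees with $X$ on at least a fraction $1/2+\kappa^2/8-o(1)$ of the vertices.

**Graph Powering.** The $l$th power of $G$ has adjacency matrix $A^{(l)}=\sum_{t=0}^lC^{(t)}$. Summing (6) gives

$$A^{(l)}=QSD^{l+1}(D-I)^{-1}Q^T+\tilde O(\alpha^{l/2}).$$

For $a,b>0$, the proof of Theorem 9 therefore applies to $A^{(l)}$, with each $\theta_i$ multiplied by $\mu_i/(\mu_i-1)$. Spectral separation for $A^{(l)}$ was argued heuristically in [2], and proved for $c\log\alpha<1/4$ in [1].
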